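# Comparing Economic and Conventional Automatic Generation Control Under Fluctuating Loads: The Exact Worst-Case Cost Ratio in the Linear-Quadratic Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The economic automatic generation control (AGC) of Li, Zhao, and Chen was motivated by fast load fluctuations, but its optimality guarantee concerns constant loads. We ask for which fluctuations it is actually cheaper than the conventional AGC obtained by switching its communication off. We use their linearized model and tuning conditions, quadratic generation costs, and their objective, which is generation cost plus a frequency penalty. For every positive, continuous, bounded, and integrable load spectrum, we determine the worst-case ratio of the two mean costs over all networks, parameters, and spatial load correlations. It equals the smallest factor within which the spectrum can be matched by a mixture of Ornstein–Uhlenbeck spectra. In particular, the economic AGC is never more costly if and only if the load autocorrelation is completely monotone. For the spectra $(1+\nu^2)^{-\alpha/2}$, the worst-case ratio is one when $1<\alpha\le2$ and infinite when $\alpha>2$.**

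***Index Terms*—Automatic generation control, colored noise, economic dispatch, operator monotone functions, power networks.**

## I. INTRODUCTION

Each control area of an interconnected power system uses automatic generation control (AGC) to follow its load. The conventional scheme integrates the area control error (ACE), so that every area eventually covers its own load change. Li, Zhao, and Chen [1] showed that this scheme, suitably tuned, is a primal-dual algorithm for an optimization problem. By relaxing one constraint, they derived the *economic AGC*, in which neighbors communicate and share load changes at minimum cost. They also derived the *hybrid AGC*, in which sharing is confined to prescribed groups. After a step change in load, the three schemes settle at ordered costs, with the economic AGC lowest and the conventional AGC highest.

The reason given in [1] for modifying AGC, however, is that renewable generation makes net loads fluctuate rapidly. Under such loads the system never settles. Communication then has two effects: it shares the load, and it moves the resonances of the system. This raises the question studied here. *For which fluctuating loads is the economic AGC economical, and how much can it lose for the others?*

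We answer this question for the linear model of [1], with frequency bias equal to damping, quadratic costs, and stationary loads. We compare the mean values of the objective that the three schemes share, changing only the communication gains. There are three results.

1. For exponentially correlated loads, the mean cost is the expected optimal value of a static dispatch problem. Hence the three schemes keep their order under all mixtures of exponential correlations, on every network and at every time scale (Theorem 3).
2. For a positive, continuous, bounded, integrable spectrum $S$, the worst-case ratio of economic to conventional cost is exactly the multiplicative distance from $S$ to the spectra of those mixtures (Theorem 6). The worst case is over networks, parameters, and spatial correlations, and path networks suffice to approach it. This is the main result.
3. On each fixed network, the saving from communication integrates to zero over frequency. For spatially uncorrelated loads whose spectrum rises quadratically from zero frequency, the economic AGC is strictly more costly once the loads are fast enough (Theorem 8).

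### A. Literature Review

Optimization-based frequency control has been developed for controllable loads, line limits, and nonlinear power flows [2]–[4]. The optimality guarantees in these works concern constant loads. Performance under white noise is studied in [5], [6], where several primal-dual schemes have $\mathcal H_2$ norms that do not depend on the communication graph. Our identity (9) is an instance of that phenomenon. Exponentially correlated noise is studied for swing dynamics in [7], [8], with closed forms under a uniform damping-to-inertia ratio. These works evaluate performance for a chosen noise model. Here the parameters are heterogeneous, the turbine and ACE dynamics are retained, and the best possible comparison is found for each spectrum.

Our tools have classical origins. Theorem 3 adapts the principles of Thomson and Rayleigh for resistor networks [9]. Lemma 4 is a quantitative, rank-one form of Löwner's theorem on matrix monotone functions [10]. Its duality step follows Sparr [11], and it is close to Ameur's theorem on Hilbert couples [12], which builds contractions from the same resolvent inequalities. We prove the rank-one form because it can be realized by AGC networks. The realization uses the known correspondence between tridiagonal matrices and spring-mass chains [13].

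Section II gives the model, and Section III computes the mean cost. Section IV determines the worst-case ratio, Section V treats a fixed network, and Section VI gives an example. The two longer proofs are in the Appendix.

## II. SYSTEM MODEL

### A. Network Dynamics With AGC

Let $(\mathcal N,\mathcal E)$ be a connected, arbitrarily oriented graph with at least two buses. Its incidence matrix $A$ is signed so that $(AP)_j$ is the net flow out of bus $j$. All variables are deviations from nominal values. Bus $j$ has frequency $\omega_j$, mechanical power $x_j$, power change command $P^C_j$, load $d_j$, and generation cost $c_jx_j^2/2$. The controlled system of [1, Eq. (12)] is

$$M_j\dot\omega_j=x_j-d_j-D_j\omega_j-(AP)_j \tag{1a}$$

$$\dot P_{ij}=B_{ij}(\omega_i-\omega_j) \tag{1b}$$

$$T_j\dot x_j=-(c_j/\beta_j)x_j+P^C_j-\omega_j/R_j \tag{1c}$$

$$\dot P^C_j=-K_j\big(D_j\omega_j+(AP)_j-(A\gamma)_j\big) \tag{1d}$$

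$$\dot\gamma_{ij}=g_{ij}(\mu_i-\mu_j) \tag{1e}$$

where

$$\beta_j=\frac{R_j}{1-R_jK_jM_j},\qquad \epsilon_j=\beta_jK_j,\qquad \mu_j=\epsilon_j\Big(M_j\omega_j-\frac{P^C_j}{K_j}\Big).$$

The constants $M_j,D_j,T_j,R_j,K_j,c_j,B_{ij}$ are positive. As in the theorems of [1], $R_jK_jM_j<1$ and the frequency bias in (1d) equals $D_j$. The communication gains satisfy $g_{ij}\ge0$, and $\gamma_{ij}\equiv0$ when $g_{ij}=0$.

*Economic AGC:* All gains are positive. The implementation with bus variables in [1, Eq. (13)] is the case of a common gain.

*Hybrid AGC:* The gains on lines between different groups of buses are set to zero.

*Conventional AGC:* All gains are set to zero. Then (1) is the ACE-based AGC with parameters $(T_j\beta_j/c_j,\ R_jc_j/\beta_j,\ K_j\beta_j/c_j)$ and command $\beta_jP_j^C/c_j$. When $c_j=\beta_j$, these are the original parameters. This is our baseline throughout.

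Put $\tau_j=\beta_jT_j$. Let $M,D,C,\tau,\Xi,B,G$ be the diagonal matrices with entries $M_j,D_j,c_j,\tau_j,\epsilon_j,B_{ij},g_{ij}$. Using $\beta_j/R_j=1+\epsilon_jM_j$, we recover the primal-dual form of [1]:

$$\begin{aligned}M\dot\omega&=x-d-D\omega-AP, &\dot P&=BA^T\omega,\\ \Xi^{-1}\dot\mu&=x-d-A\gamma, &\dot\gamma&=GA^T\mu,\\ \tau\dot x&=-Cx-\omega-\mu.\end{aligned}\tag{2}$$

This change of variables is valid for time-varying $d$. Circulating components of $P$ and $\gamma$ are constant and affect nothing else, so we take $P\in\operatorname{range}(BA^T)$ and $\gamma\in\operatorname{range}(GA^T)$.

*Remark:* Every positive choice of $(M_j,D_j,c_j,\tau_j,\epsilon_j)$ comes from an admissible system (1) with $\beta_j=c_j$. Take $T_j=\tau_j/c_j$, $K_j=\epsilon_j/c_j$, and $R_j=c_j/(1+\epsilon_jM_j)$.

### B. Fluctuating Loads and Mean Cost

The load is a measurable, zero-mean, wide-sense stationary process with continuous covariance $\Gamma(t)=\mathbb E[d(t)d(0)^T]$. The optimization problems behind the three schemes in [1] have the same objective,

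$$\ell=\tfrac12x^TCx+\tfrac12\omega^TD\omega .$$

The *mean cost* $J_g$ is $\mathbb E[\ell]$ in the stationary regime with gains $g$. Thus $J_0$ is the mean cost of the conventional AGC.

By a *spectrum* we mean a continuous, bounded, integrable function $S:(0,\infty)\to(0,\infty)$. A load has spectrum $S$ and spatial covariance $\Sigma\succeq0$, $\Sigma\ne0$, if

$$\Gamma(t)=\Sigma\int_0^\infty S(\nu)\cos(\nu t)\,d\nu. \tag{3}$$

## III. REVERSE ENGINEERING OF THE MEAN COST

We first express the mean cost through one transfer matrix, and then identify that matrix with an optimization problem. Let $y=-(\omega+\mu)$ and

$$U=\tfrac12\Big(\omega^TM\omega+x^T\tau x+\mu^T\Xi^{-1}\mu+\sum_{(i,j)\in\mathcal E}\frac{P_{ij}^2}{B_{ij}}+\sum_{g_{ij}>0}\frac{\gamma_{ij}^2}{g_{ij}}\Big).$$

This is the Lyapunov function of [1], centered at the origin. Differentiating along (2) gives

$$\dot U=d^Ty-2\ell. \tag{4}$$

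Let $L_B=ABA^T$, $L_g=AGA^T$, $H(s)=(C+s\tau)^{-1}$, and $F=[I\ \ I]^T$. Eliminating $x,P,\gamma$ from (2) gives $Y_g(s)\,(\omega,\mu)=-Fd$, where

$$Y_g(s)=\begin{bmatrix}sM+D+L_B/s+H&H\\H&s\Xi^{-1}+L_g/s+H\end{bmatrix}.\tag{5}$$

This matrix is symmetric, and its Hermitian part is positive definite for $\operatorname{Re}s\ge0$, $s\neq0$. The transfer matrix from $d$ to $y$ is therefore the symmetric matrix

$$Z_g(s)=F^TY_g(s)^{-1}F. \tag{6}$$

Denote its impulse response by $k_g(t)$, and put $W_g(\nu)=\operatorname{Re}Z_g(\mathrm i\nu)$.

*Proposition 1:* System (2) is exponentially stable, and

$$J_g=\frac12\int_0^\infty\operatorname{tr}\big(k_g(t)\Gamma(t)\big)\,dt. \tag{7}$$

*Proof:* For $d=0$, (4) gives $\dot U=-2\ell\le0$. If $\ell\equiv0$ along a solution, then $x=\omega=0$, so (2) gives $\mu=0$ and $AP=A\gamma=0$. The range conditions force $P=\gamma=0$. LaSalle's principle and linearity give exponential stability.

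In the stationary regime $\mathbb E[U]$ is constant. Integrating (4) over a unit interval and taking expectations yields $2J_g=\mathbb E[d(0)^Ty(0)]$. Substituting $y(0)=\int_0^\infty k_g(t)d(-t)\,dt$ and using the symmetry of $k_g$ proves (7). ■

*Lemma 2:* The matrix $W_g(\nu)$ is positive definite for $\nu>0$. For loads of the form (3),

$$J_g=\frac12\int_0^\infty\operatorname{tr}\big(\Sigma W_g(\nu)\big)S(\nu)\,d\nu. \tag{8}$$

Moreover, with absolutely convergent integrals,

$$\int_0^\infty W_g\,d\nu=\frac\pi2\,(M^{-1}+\Xi), \tag{9}$$

$$\int_0^\infty\nu^2(W_g-W_0)\,d\nu=\frac\pi2\,\Xi L_g\Xi. \tag{10}$$

*Proof:* By (4), the periodic response to $d=v\cos\nu t$ has average cost $v^TW_g(\nu)v/4$. This is nonnegative. If it vanishes, then $x=\omega=0$, hence $\mu=0$, and $Y_g\,(\omega,\mu)=-Fv$ gives $v=0$. Formula (8) follows from (3), (7), and Fubini's theorem.

Suppose that $\psi$ is a real rational function with no poles in $\operatorname{Re}s\ge0$, and that $\psi(s)=\psi_1/s+O(s^{-2})$ at infinity. Cauchy's theorem on large right half-disks gives

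$$\int_0^\infty\operatorname{Re}\psi(\mathrm i\nu)\,d\nu=\pi\psi_1/2, \tag{11}$$

with an integrand that is $O(\nu^{-2})$. Now $Y_g^{-1}=s^{-1}\operatorname{diag}(M^{-1},\Xi)+O(s^{-2})$, so (11) applied to $Z_g$ gives (9). Also,

$$Z_g-Z_0=-F^TY_g^{-1}\operatorname{diag}(0,L_g/s)\,Y_0^{-1}F=-s^{-3}\,\Xi L_g\Xi+O(s^{-4}).$$

Applying (11) to $-s^2(Z_g-Z_0)$ gives (10). ■

For $a>0$ and a load vector $v$, define the following generation control problem. Its variables are $(\omega,P,x,\mu,\gamma)$, with $\gamma_{ij}=0$ whenever $g_{ij}=0$.

**OGC($a$)**

$$\min\quad \ell+aU \tag{12a}$$

$$\text{s.t.}\quad x=v+(D+aM)\omega+AP \tag{12b}$$

$$x=v+a\,\Xi^{-1}\mu+A\gamma. \tag{12c}$$

At $a=0$, this reduces to problem OGC-1, OGC-2, or OGC-3 of [1], according to the scheme.

*Theorem 3:* The optimal value of OGC($a$) is $v^TZ_g(a)v/2$. Suppose that

$$\Gamma(t)=\int_{(0,\infty)}e^{-a|t|}\,\Sigma(da) \tag{13}$$

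for a finite measure $\Sigma(\cdot)$ with positive semidefinite matrix values. Then

$$J_g=\frac12\int\operatorname{tr}\big(Z_g(a)\,\Sigma(da)\big), \tag{14}$$

and $J_g$ is convex in $g$ and nonincreasing in each gain. In particular,

$$J_{\rm economic}\le J_{\rm hybrid}\le J_{\rm conventional}.$$

*Proof:* Problem (12) is feasible and has a positive definite quadratic objective. Stationarity in $\omega$ and $\mu$ shows that the multipliers of (12b) and (12c) equal $\omega$ and $\mu$. The remaining stationarity conditions are

$$(C+a\tau)x=-\omega-\mu,\qquad aP=BA^T\omega,\qquad a\gamma=GA^T\mu.$$

Together with the constraints, these are equations (2) with $d=v$ and with differentiation replaced by multiplication by $a$. Hence $y=Z_g(a)v$, and the computation behind (4) gives $2aU=v^Ty-2\ell$. This proves the first claim.

Substituting (13) into (7) gives (14). The matrix $Y_g(a)$ is positive definite, affine in $g$, and nondecreasing in each gain. Matrix inversion is convex and order reversing, so the remaining claims follow from (6). ■

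*Remark:* If $\Gamma(t)=e^{-a|t|}\Gamma(0)$, then $J_g$ is the expected optimal value of OGC($a$) at $v=d(0)$. Thus fluctuation at rate $a$ adds $a$ times the Lyapunov function to the dispatch objective, and adds storage terms to the balance constraints. By the spectral theorem, (13) covers every centered square-integrable function of a stationary, ergodic, reversible Markov process with a strongly continuous semigroup.

## IV. THE WORST-CASE COST RATIO

We now turn to a general spectrum. A mixture of Ornstein–Uhlenbeck spectra has the form

$$S_m(\nu)=\frac2\pi\int_{(0,\infty)}\frac{a}{a^2+\nu^2}\,m(da),$$

where $m$ is a finite nonnegative measure. Its autocorrelation is $\int e^{-a|t|}m(da)$. By Bernstein's theorem, a spectrum has this form exactly when its autocorrelation is *completely monotone*, meaning that its $k$th derivative times $(-1)^k$ is nonnegative on $t>0$ for every $k\ge0$.

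For $\kappa\ge1$, consider the condition

$$S_m\le S\le\kappa S_m\ \text{ on }(0,\infty)\quad\text{for some }m. \tag{15}$$

Let $\kappa(S)$ be the infimum of such $\kappa$, with $\kappa(S)=\infty$ if there is none. This number involves no network data.

Condition (15) will give an upper bound on the cost ratio. The next two lemmas turn any failure of (15) into a network that violates the bound. Write $f(z)=S(\sqrt z)$, and apply $f$ to symmetric matrices through their eigenvalues.

*Lemma 4:* Suppose that (15) fails for a spectrum $S$ and a number $\kappa\ge1$. Then there exist a positive definite tridiagonal matrix $\Omega_0$ with negative entries next to the diagonal, a number $h>0$, and a real vector $v$ such that $\Omega_1=\Omega_0+he_1e_1^T$ satisfies

$$v^Tf(\Omega_1)v>\kappa\,v^Tf(\Omega_0)v. \tag{16}$$

*Proof:* See Appendix A. ■

*Lemma 5:* Given the data of Lemma 4, there exist a system (1) on a path, with $c_j=\beta_j$ and a common positive gain, and a load with spectrum $S$ and rank-one $\Sigma$, such that the mean generation cost of the economic AGC alone exceeds $\kappa J_0$.

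*Proof:* See Appendix B. ■

*Theorem 6:* For a spectrum $S$ and a number $\kappa\ge1$, the following are equivalent.

1. Condition (15) holds.
2. $J_{g'}\le\kappa J_g$ for every system (1), every load of the form (3), and all gains with $g'\ge g$ entrywise.
3. $J_g\le\kappa J_0$ for every system (1) on a path with a common positive gain, and every load of the form (3) with rank-one $\Sigma$.

Consequently, taking the supremum over networks, parameters, positive gains, and $\Sigma$,

$$\sup\frac{J_{\rm economic}}{J_{\rm conventional}}=\kappa(S). \tag{17}$$

*Proof:* Assume 1), and display the dependence of the cost on the spectrum. By Lemma 2, the cost is linear and increasing in the spectrum. Theorem 3 applies to $S_m$. Hence

$$J_{g'}(S)\le\kappa J_{g'}(S_m)\le\kappa J_g(S_m)\le\kappa J_g(S),$$

which is 2). Statement 3) is a special case of 2). If 1) fails, Lemmas 4 and 5 contradict 3).

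Two identical buses with identical loads have $J_g=J_0$, so the supremum in (17) is at least one. The equivalence now gives (17). ■

*Corollary 7:* Let $S$ be a spectrum.

1. The economic AGC costs no more than the conventional AGC for all systems (1) and all $\Sigma$ if and only if the load autocorrelation is completely monotone.
2. If $\liminf_{\nu\to\infty}\nu^2S(\nu)=0$, the supremum in (17) is infinite. This includes every mean-square differentiable load.
3. For $S(\nu)=(1+\nu^2)^{-\alpha/2}$, the supremum is $1$ if $1<\alpha\le2$ and infinite if $\alpha>2$.

*Proof:* Part 1) is Theorem 6 with $\kappa=1$. For 2), the function $\nu^2S_m(\nu)$ is nondecreasing, so $S_m\le S$ forces $m=0$ and (15) is impossible. Mean-square differentiability means $\int\nu^2S\,d\nu<\infty$, which implies the hypothesis.

In 3), the case $\alpha>2$ follows from 2), and $\alpha=2$ corresponds to a point mass $m$. For $1<\alpha<2$, the identity

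$$(1+\nu^2)^{-\alpha/2}=\frac{\sin(\pi\alpha/2)}{\pi}\int_1^\infty\frac{2a\,(a^2-1)^{-\alpha/2}}{a^2+\nu^2}\,da$$

exhibits $S$ as a mixture. ■

*Remark:* Exponents on both sides of the threshold appear in the wind literature, over finite frequency ranges. An exponent of $5/3$ is reported for turbines and plants [14], and $7/3$ for geographically aggregated output [15]. The networks in Lemma 5 have widely separated parameters and load patterns that may change sign. Thus (17) is the best guarantee available without network data, and it does not predict the loss on a typical grid.

## V. FAST LOADS ON A FIXED NETWORK

Some loss occurs without any special choice of network. Fix a system (1) and a spatial covariance $\Sigma$, and define

$$\Delta(\nu)=\operatorname{tr}\big(\Sigma(W_g(\nu)-W_0(\nu))\big),\qquad \chi=\operatorname{tr}(\Sigma\,\Xi L_g\Xi).$$

For the economic AGC, $\chi>0$ whenever $\Sigma$ is positive definite, or diagonal and nonzero. The latter case includes a single fluctuating load.

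*Theorem 8:* Suppose that $\chi>0$. Then $\int_0^\infty\Delta\,d\nu=0$, and $\Delta>0$ on some interval of frequencies.

Suppose also that the spectrum satisfies $S(\nu)=S(0^+)+\sigma\nu^2+o(\nu^2)$ as $\nu\to0$. Then, under the accelerated load $d(\theta t)$,

$$J_g-J_0=\frac{\pi\sigma\chi}{4\theta^3}+o(\theta^{-3})\qquad(\theta\to\infty). \tag{18}$$

*Proof:* By (9) and (10), $\int\Delta\,d\nu=0$ and $\int\nu^2\Delta\,d\nu=\pi\chi/2>0$. Since $\Delta$ is continuous, the first claim follows.

The accelerated load has spectrum $S(\nu/\theta)/\theta$. The function $\tilde S(\nu)=(S(\nu)-S(0^+))/\nu^2$ is bounded and tends to $\sigma$ at zero. By (8) and $\int\Delta\,d\nu=0$,

$$J_g-J_0=\frac1{2\theta^3}\int_0^\infty\nu^2\Delta(\nu)\,\tilde S(\nu/\theta)\,d\nu .$$

Dominated convergence gives (18). ■

For example, the second-order spectrum $1/((1-\nu^2)^2+4\xi^2\nu^2)$ has $\sigma=2-4\xi^2$. If $0<\xi<1/\sqrt2$, sufficiently fast uncorrelated loads of this type make the economic AGC strictly more costly on any given network.

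## VI. CASE STUDY

Take two identical buses with the generator data of area 1 in [1], namely $M=3$, $D=1$, $T=4$, $R=0.05$, and $K=2$. Set the bias to $D$, and let $c=\beta=1/14$, $B_{12}=25$, and $g_{12}=7/4$. The vectors $(1,1)$ and $(1,-1)$ diagonalize $Z_g(s)$. The eigenvalues are

$$\left[\frac{14}{1+4s}+\Big(\frac1{3s+1+25\lambda/s}+\frac1{7s+g_{12}\lambda/s}\Big)^{-1}\right]^{-1},$$

with $\lambda=0$ and $\lambda=2$, respectively. Table I follows by evaluating this expression at $s=a$, and its real part at $s=\mathrm i$.

**TABLE I.** Ratio of economic to conventional mean cost

| Load autocorrelation | Opposite loads | Uncorrelated loads of equal variance |
|---|---|---|
| Exponential, $a=0.01$ | 0.04 | 0.52 |
| Exponential, $a=0.1$ | 0.25 | 0.63 |
| Exponential, $a=1$ | 0.78 | 0.92 |
| $\cos t$ | 26.3 | 2.85 |

Communication saves cost in all three exponential cases, as Theorem 3 requires. It also moves a resonance of the control loop from about $0.7$ to about $1$ rad/s, which explains the last row.

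## VII. CONCLUSION

In the linear-quadratic model, the worst-case cost ratio of the economic AGC to the conventional AGC is the multiplicative distance from the load spectrum to the mixtures of Ornstein–Uhlenbeck spectra. Complete monotonicity of the autocorrelation is therefore the exact condition under which the steady-state advantage persists for all networks and spatial correlations.

The upper bounds concern the full objective $\ell$, and we have not proved them for generation cost alone. Nonquadratic costs, a bias different from the damping, and the exact ratio for spatially uncorrelated loads remain open.

## APPENDIX

### A. Proof of Lemma 4

Here $t$ is an algebraic variable. For $\varphi(t)=\sum_ku_k/(t+z_k)$ with distinct $z_k>0$, define

$$\Lambda(\varphi)=\sum_k\big(u_k^--\kappa u_k^+\big)f(z_k),\qquad u^\pm=\max(\pm u,0).$$

*1) Separation:* We first find $\varphi\ge0$ on $[0,\infty)$ with $\Lambda(\varphi)>0$. For a finite nonnegative measure $\rho$ on the compact interval $[0,\infty]$, let

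$$f_\rho(z)=\int\frac{1+t}{z+t}\,\rho(dt),$$

where the integrand equals $1$ at $t=\infty$. The total mass of $\rho$ is $f_\rho(1)$.

No $\rho$ satisfies $f/\kappa\le f_\rho\le f$ on all of $(0,\infty)$. Otherwise $f_\rho(\nu^2)$ would be integrable in $\nu$, which excludes mass at $0$ and at $\infty$. Substituting $t=a^2$ would give $f_\rho(\nu^2)=S_m(\nu)$, with $m$ of finite mass $\int S_m\,d\nu$. Then (15) would hold.

The measures of mass at most $f(1)$ form a weak-* compact set, and each $z$ imposes a closed condition. So the inequalities are already infeasible on some finite set $\{z_k\}$, which we take to contain $1$. The convex cone of vectors $(f_\rho(z_k))_k$ is closed, because one coordinate is the mass. It is disjoint from the compact box $\prod_k[f(z_k)/\kappa,f(z_k)]$.

Hence there is a vector $u$ whose inner product is nonnegative on the cone and negative on the box. Testing on point masses gives $\varphi\ge0$ on $[0,\infty)$. Testing on the corner with coordinates $f(z_k)$ where $u_k>0$, and $f(z_k)/\kappa$ elsewhere, gives $\Lambda(\varphi)>0$.

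*2) Reduction to a Square:* Fix a closed orthant containing $u$. The vectors in it with $\varphi\ge0$ on $[0,\infty)$ form a closed convex cone on which $\Lambda$ is linear. Maximizing $\Lambda$ over the compact convex slice $\sum|u_k|=1$, we may assume that $u$ spans an extreme ray and $\Lambda(\varphi)>0$.

Discard the zero entries of $u$ and write $\varphi=Q/q$, where $q=\prod_k(t+z_k)$. Factor $Q=Q_0Q_1$, where $Q_0$ is monic and contains exactly the roots of $Q$ in $[0,\infty)$. Positive roots have even multiplicity. So on $[0,\infty)$ we have $Q_0\ge0$, and $Q_1$ is bounded below by a positive constant.

For small $\eta>0$, the two functions $Q_0(Q_1\pm\eta)/q$ are strictly proper and nonnegative on $[0,\infty)$. Their residues have the same signs as those of $\varphi$. They therefore belong to the cone, and their average is $\varphi$. Extremality forces $Q_1$ to be constant. Thus $Q=p^2$ or $Q=tp^2$, where $p$ is a real polynomial with all its roots in $[0,\infty)$.

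If $Q=tp^2$, multiply $\varphi$ by $t/(t+\eta)$, which makes the numerator a square. As $\eta\to0$, the old residues converge to their previous values, and the new residue $-\eta\varphi(-\eta)$ tends to zero. Since $f$ is bounded, $\Lambda$ remains positive for small $\eta$.

With a square numerator and $z_1<z_2<\cdots$, the residue at $-z_k$ has sign $(-1)^{k-1}$. If the number of poles is odd, multiply $\varphi$ by $z'/(t+z')$ with $z'$ large. The old residues again converge. The new residue is negative, so it can only increase $\Lambda$. After renaming, we have $\Lambda(\varphi)>0$ with

$$\varphi=\frac{p^2}{q_0q_1},\qquad q_0=\prod_{k=1}^r(t+z_{2k-1}),\qquad q_1=\prod_{k=1}^r(t+z_{2k}),$$

where $0<z_1<\dots<z_{2r}$ and $\deg p\le r-1$.

*3) A Rank-One Update:* The roots of $q_0$ and $q_1$ interlace, so the residues of $q_1/q_0$ are positive. Define $b_k>0$ and $v_k\in\mathbb R$ by

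$$\frac{q_1}{q_0}=1+\sum_k\frac{b_k^2}{t+z_{2k-1}},\qquad\frac p{q_0}=\sum_k\frac{v_kb_k}{t+z_{2k-1}}.$$

Let $\Omega=\operatorname{diag}(z_1,z_3,\dots,z_{2r-1})$. Then $\det(tI+\Omega+bb^T)=q_1$, and the Sherman–Morrison formula gives

$$v^T(tI+\Omega)^{-1}v-v^T(tI+\Omega+bb^T)^{-1}v=\frac{(p/q_0)^2}{q_1/q_0}=\varphi .$$

The two terms on the left have disjoint poles. Comparing residues yields

$$v^Tf(\Omega+bb^T)v-\kappa\,v^Tf(\Omega)v=\Lambda(\varphi)>0.$$

The eigenvalues of $\Omega$ are distinct and no $b_k$ vanishes, so $b,\Omega b,\dots,\Omega^{r-1}b$ form a basis. Orthonormalize them and reverse the sign of every second vector. In this basis, $\Omega$ is tridiagonal with negative entries next to the diagonal, and $bb^T=|b|^2e_1e_1^T$. This proves (16). ■

### B. Proof of Lemma 5

*1) Adding Damping:* For $\delta>0$ and $l\in\{0,1\}$, define

$$\zeta_l(s)=v^T\big((s+\delta)I+\Omega_l/s\big)^{-1}v,\qquad I_l=\int_0^\infty\operatorname{Re}\zeta_l(\mathrm i\nu)\,S(\nu)\,d\nu .$$

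Each eigenvalue $z$ of $\Omega_l$ contributes the kernel $\delta/(\delta^2+(\nu-z/\nu)^2)$, weighted by the squared component of $v$ along its eigenvector. By (11), this kernel has integral $\pi/2$. As $\delta\to0$, it tends to zero uniformly outside any neighborhood of $\sqrt z$. Since $S$ is continuous and integrable, $I_l\to(\pi/2)\,v^Tf(\Omega_l)v$. Using (16), fix $\delta$ such that $I_1>\kappa I_0$.

*2) The Network:* An irreducible positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse. Hence $w=\Omega_0^{-1}e_r$ is positive, where $r$ is the size of $\Omega_0$. Let $V=\operatorname{diag}(w)$. The row sums of $V\Omega_0V$ are $0,\dots,0,w_r$.

Take the path with buses $0,1,\dots,r+1$ and line constants

$$B_{01}=2hw_1^2,\qquad B_{k,k+1}=-(V\Omega_0V)_{k,k+1}\ \ (1\le k<r),\qquad B_{r,r+1}=w_r.$$

The block of $L_B$ on buses $1,\dots,r$ is then $V\Omega_0V+B_{01}e_1e_1^T$. For $\eta>0$, assign the following parameters. They are admissible, with $c_j=\beta_j$, by the remark in Section II-A.

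| Bus | $M$ | $D$ | $c$ | $\tau$ | $\epsilon$ |
|---|---|---|---|---|---|
| $0$ | $\eta$ | $\eta$ | $\eta$ | $\eta$ | $1/\eta$ |
| $k=1,\dots,r$ | $w_k^2$ | $\eta$ | $1/(\delta w_k^2)$ | $\eta$ | $\eta$ |
| $r+1$ | $1/\eta$ | $1$ | $1$ | $1$ | $\eta$ |

Let $\Sigma=\hat v\hat v^T$ with $\hat v=(0,Vv,0)$. The common gain is $g=0$ for the conventional AGC (case $l=0$) and $g=B_{01}$ for the economic AGC (case $l=1$).

*3) Limit of the Frequency Response:* Fix $s=\mathrm i\nu$ with $\nu>0$. The amplitudes of the response to $\hat ve^{st}$ solve

$$\begin{aligned}(sM_j+D_j)\omega_j+(L_B\omega)_j/s&=x_j-\hat v_j,\\ s\mu_j/\epsilon_j+(L_g\mu)_j/s&=x_j-\hat v_j,\\ (c_j+s\tau_j)x_j&=-\omega_j-\mu_j.\end{aligned}$$

Multiply the first equation by $\eta$ for $j=r+1$, and the second by $\eta$ for all $j\ge1$. All coefficients are then continuous at $\eta=0$.

At $\eta=0$, the equations give $\mu_j=0$ for $j\ge1$, $\omega_{r+1}=x_{r+1}=0$, and $x_k=-\delta w_k^2\omega_k$ for $1\le k\le r$. At bus $0$, they give

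$$\mu_0=-\omega_0,\qquad B_{01}(\omega_0-\omega_1)=sx_0=g\mu_0.$$

Therefore

$$B_{01}(\omega_1-\omega_0)=\frac{B_{01}\,g}{B_{01}+g}\,\omega_1=l\,hw_1^2\,\omega_1.$$

The remaining equations, for $\bar\omega=(\omega_1,\dots,\omega_r)$, are

$$\big((s+\delta)I+\Omega_l/s\big)V\bar\omega=-v.$$

The matrix in parentheses has Hermitian part $\delta I$. So the limiting linear system is nonsingular, and the solution is continuous at $\eta=0$. It follows that, as $\eta\to0$,

$$\hat v^TZ_g(s)\hat v\to\zeta_l(s),\qquad\sum_{k=1}^rc_k|x_k|^2\to\delta\,|V\bar\omega|^2=\operatorname{Re}\zeta_l(s). \tag{19}$$

*4) Limit of the Costs:* By (19), the nonnegative functions $\hat v^TW_0(\nu)\hat v$ converge pointwise to $\operatorname{Re}\zeta_0(\mathrm i\nu)$. By (9), their integrals equal $(\pi/2)(|v|^2+\eta|Vv|^2)$. These tend to $(\pi/2)|v|^2$, which by (11) is the integral of the limit. Scheffé's lemma gives convergence in $L^1$. Since $S$ is bounded, (8) yields $J_0\to I_0/2$.

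The mean generation cost of the economic AGC is

$$\frac12\int_0^\infty\sum_jc_j|x_j(\mathrm i\nu)|^2\,S(\nu)\,d\nu.$$

By (19) and Fatou's lemma, its lower limit is at least $I_1/2$. Since $I_1>\kappa I_0$, it exceeds $\kappa J_0$ for all sufficiently small $\eta>0$. ■

## REFERENCES

[1] N. Li, C. Zhao, and L. Chen, "Connecting automatic generation control and economic dispatch from an optimization view," *IEEE Trans. Control Netw. Syst.*, vol. 3, no. 3, 2016.

[2] C. Zhao, U. Topcu, N. Li, and S. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Autom. Control*, vol. 59, no. 5, pp. 1177–1189, 2014.

[3] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, vol. 62, no. 12, pp. 6294–6309, 2017.

[4] S. Trip and C. De Persis, "Optimal frequency regulation in nonlinear power networks including turbine-governor dynamics," arXiv:1509.07617.

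[5] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," arXiv:1803.02182.

[6] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792.

[7] T. Coletta, B. Bamieh, and Ph. Jacquod, "Transient performance of electric power networks under colored noise," arXiv:1807.09048.

[8] M. Tyloo and Ph. Jacquod, "Primary control effort under fluctuating power generation in realistic high-voltage power networks," arXiv:2006.16888.

[9] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[10] K. Löwner, "Über monotone Matrixfunktionen," *Math. Z.*, vol. 38, pp. 177–216, 1934.

[11] G. Sparr, "A new proof of Löwner's theorem on monotone matrix functions," *Math. Scand.*, vol. 47, pp. 266–274, 1980.

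[12] Y. Ameur, "The Calderón problem for Hilbert couples," *Ark. Mat.*, vol. 41, pp. 203–231, 2003. See also "Interpolation between Hilbert spaces," arXiv:1401.6090.

[13] G. M. L. Gladwell, *Inverse Problems in Vibration*, 2nd ed. Kluwer, 2004.

[14] J. Apt, "The spectrum of power from wind turbines," *J. Power Sources*, vol. 169, pp. 369–374, 2007.

[15] M. M. Bandi, "Spectrum of wind power fluctuations," *Phys. Rev. Lett.*, vol. 118, Art. no. 028301, 2017.
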